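\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\ex}{\mathbf E}

\begin{document}
\begin{frontmatter}
\title{One-Sided t-Tests under Drift:\\ Negative on Average is Negative Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The likelihood ratio of the one-sided sequential t-test is a supermartingale
when the mean is a nonpositive constant. We ask what remains of this guarantee
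when the mean changes from one observation to the next, and only its running
average is nonpositive. A single negative mean already destroys the
supermartingale and e-process properties. We prove that Type-I error control
nevertheless survives without any loss: for every nonnegative rejection
boundary, the constant mean zero is least favourable. We also prove that the
likelihood ratio divided by $3/2$ is an e-process, and that for small effect
sizes the best divisor over bounded regression designs tends to $5/4$. Both
guarantees are non-asymptotic and cover linear regression with an arbitrarily
misspecified mean.
\end{abstract}
\end{frontmatter}

\section{The Problem}
We begin with the setting. Let $Y_1,Y_2,\ldots$ be independent with
$Y_i\sim N(\sigma b_i,\sigma^2)$, where the scale $\sigma>0$ and the
deterministic real sequence $b=(b_1,b_2,\ldots)$ are unknown. We are given a
fixed real sequence $x$, the \emph{design}. The one-sample t-test has $x_i=1$,
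and \ref{app:examples} reduces regression with nuisance covariates to the
present setting. For sequences $v,w$ we write $v^n=(v_1,\ldots,v_n)$,
$\ip{v}{w}_n=\sum_{i\le n}v_iw_i$ and $\|v\|_n^2=\ip{v}{v}_n$. The word
`increasing' is meant in the weak sense.

Martingales and stopping times refer to the scale-invariant filtration
$\cF_n=\sigma(Y^n/\|Y\|_n)$. We may therefore put $\sigma=1$ and denote the law
of the data by $P_b$. It is convenient to work with
\[
  S_n:=\frac{\ip{x}{Y}_n}{\|Y\|_n},
\]
of which the t-statistic $T_n=\sqrt{n-1}\,S_n/\sqrt{\|x\|_n^2-S_n^2}$ is an odd
increasing function. For any sequence $v$, the likelihood ratio of $P_v$ to
$P_0$ on $\cF_n$ is
\begin{equation}\label{eq:L}
  L_n(v)=\exp\left(-\frac{\|v\|_n^2}{2}
   +\psi_n\!\left(\frac{\ip{v}{Y}_n}{\|Y\|_n}\right)\right),
  \qquad \psi_n(s):=\ln\ex\bigl[e^{sR_n}\bigr],
\end{equation}
where $R_n$ is the length of a standard normal vector in $\reals^n$. We will use
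the following elementary facts, verified in \ref{app:proofs}:
\begin{equation}\label{eq:psi}
\begin{gathered}
  \psi_n(0)=0,\qquad \psi_n'>0,\qquad 0\le\psi_n''\le1,\\
  \psi_n'(s)\ge s,\qquad \psi_n'(0)\ge\sqrt{2n/\pi}.
\end{gathered}
\end{equation}

\paragraph{Constant Effect}
The usual model takes $b=\delta x$ for a single effect size $\delta$. Given a
prior $W$ on $[0,\infty)$, possibly a point mass at some $\delta^+>0$, the
anytime-valid one-sided t-test monitors
\[
  M_n:=\int L_n(\delta x)\,dW(\delta)
\]
and rejects once $M_n\ge1/\alpha$, where $0<\alpha<1$ \citep{GHK,PLHG}. Under
$P_0$ this process is a test martingale, so by Ville's inequality the test has
level $\alpha$. Answering a question of \citet{WR}, \citet{GK} proved that it is
a supermartingale under $P_{\delta x}$ for every $\delta\le0$. Their proof rests
on $T_n$ being a sufficient statistic with monotone likelihood ratios.
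\citet{KvM} extended the argument to other null martingales that increase in
$T_n$.

\paragraph{Drifting Effect}
In these results the effect is the same in every round. In an experiment that
runs for months it seldom is, and one then wants to test the average effect so
far.

\begin{definition}[Null Times]\label{def:null}
The \emph{running effect size} is $\bar\delta_n:=\ip{x}{b}_n/\|x\|_n^2$, and the
\emph{null times} are
\[
  \cN_b:=\{n:\ip{x}{b}_n\le0\}.
\]
A rejection is \emph{false} if it occurs at a null time. The \emph{drifting
null} $\cH_{\rm drift}$ consists of those $P_b$ for which every $n$ is a null
time.
\end{definition}

For the one-sample test $\bar\delta_n$ is the average of $b_1,\ldots,b_n$, so
individual means may be positive and arbitrarily large. Our question is:
\emph{does the sequential t-test still control false rejection, and can $M_n$
still be used as evidence under optional stopping?}

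If $\sigma$ were known the answer would be immediate, because the likelihood
ratio of the z-test increases in $\ip{x}{Y}_n$, which at null times is at most
$\ip{x}{Y-b}_n$. Running averages are handled in this spirit by \citet{HRMS} and,
under the name \emph{weak null}, by \citet{CR}. They use other statistics,
calibrated for instance by a known range or variance proxy. For studentised
statistics, \citet{WASKR} and \citet{LHTB} allow time-varying or misspecified
means, with guarantees that are asymptotic. For the t-test itself, the exact
theory of unequal means that we know of concerns a fixed sample size
\citep{Robbins}. There the variation of the means can only inflate the
denominator, and this classical observation gives the following.

\begin{proposition}\label{prop:fixed}
For each fixed $n\in\cN_b$ we have $\ex_b[M_n]\le1$.
\end{proposition}

\noindent
A proof is in \ref{app:proofs}. Thus every $M_n$ is an e-variable for
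$\cH_{\rm drift}$. One might hope that $(M_n)$ is an \emph{e-process}, meaning
that $\ex_b[M_\tau]\le1$ for all stopping times $\tau$. It is not.

\begin{example}[t-test]\label{ex:t}
Let $x_i=1$ and let $W$ be the point mass at any $\delta>0$. Take $b_{n+1}=-K$
and all other $b_i=0$. As $K\to\infty$ we have $S_{n+1}\to-1$, and hence
\[
  M_{n+1}\to\ell:=\exp\bigl(-(n+1)\delta^2/2+\psi_{n+1}(-\delta)\bigr)
\]
in probability. Stop at time $n$ if $M_n\ge\ell$ and at time $n+1$ otherwise. By
Fatou's lemma,
\[
  \liminf_{K\to\infty}\ex_b[M_\tau]\ge\ex_0[\max\{M_n,\ell\}].
\]
This exceeds $\ex_0[M_n]=1$ as soon as $P_0(M_n<\ell)>0$. Since $-\sqrt n$ lies
in the support of $S_n$, it is enough that
$\psi_n(-\delta\sqrt n)<-\delta^2/2+\psi_{n+1}(-\delta)$. The left side is at
most $n\ln\ex_0[e^{-\delta|Y_1|}]$, because $\sqrt n\|Y\|_n\ge\sum_{i\le n}|Y_i|$.
The right side is at least $-\delta^2/2-\delta\sqrt{n+1}$, by Jensen's
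inequality. So the condition holds for large $n$, and one negative mean suffices
to break the e-process property.
\end{example}

\paragraph{The Difficulty}
Example~\ref{ex:t} rules out applying Ville's inequality to $(M_n)$, or to any
test supermartingale above it. The argument of \citet{GK} is unavailable because
$T_n$ is not sufficient for $b$. Nor can we compare paths as for the z-test:
$T_n$ is not monotone in the observations, and a drift that lowers its numerator
may lower its denominator too. Finally, the rotation that separates numerator
from denominator in Proposition~\ref{prop:fixed} is different for each $n$.

We therefore treat the two halves of the question separately. For false
rejection, we cancel positive means against negative ones, one pair at a time,
and show that each cancellation increases the rejection probability. For
optional stopping, we dominate $M_n$ by a combination of three likelihood ratios
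that depend on the unknown drift.

\section{The Solution}
The first lemma describes one cancellation. In part (b), think of $G$ as the
event of surviving the looks that see only the first of two observations, and of
$F$ as the event of surviving those that see both. We state all results first
and prove them afterwards.

\begin{lemma}\label{lem:transfer}
Let $G\subseteq\reals$ be a Borel set such that $y\in G$ and $y'\le-|y|$ imply
$y'\in G$.
\begin{enumerate}
\item[(a)] If $b\le0$, then $N(b,1)(G)\ge N(0,1)(G)$.
\item[(b)] Let $x\in(0,\infty)^2$, and let $F\subseteq\reals^2$ be a Borel set
such that $y\in F$, $\ip{x}{y'}\le\ip{x}{y}$ and $\|y'\|\ge\|y\|$ imply
$y'\in F$. Put $D=F\cap(G\times\reals)$. If
\[
  b_1\le b_1'\le0\le b_2'\le b_2\qquad\text{and}\qquad\ip{x}{b}=\ip{x}{b'},
\]
then $N(b,I_2)(D)\ge N(b',I_2)(D)$.
\end{enumerate}
\end{lemma}

Repeated cancellation gives our main result. A critical value $c_n=\infty$ means
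that there is no look at time $n$.

\begin{theorem}\label{thm:main}
For every design $x$, every sequence $b$ and all critical values
$c_n\in[0,\infty]$,
\begin{equation}\label{eq:main}
  P_b(\exists n\in\cN_b: S_n>c_n)~\le~P_0(\exists n\in\cN_b: S_n>c_n).
\end{equation}
In particular, $P_b(\exists n\in\cN_b:M_n\ge1/\alpha)\le\alpha$ for every prior
$W$ on $[0,\infty)$.
\end{theorem}

The second lemma is a pointwise inequality between the likelihood
ratios~\eqref{eq:L}.

\begin{lemma}\label{lem:product}
If $\ip{a}{b}_n\le0$, then
\begin{equation}\label{eq:product}
  L_n(a)L_n(b)~\le~L_n(a+b)+\tfrac14L_n(b-a)+\tfrac14L_n(a-b).
\end{equation}
If moreover $\|a\|_n\le\eta\,\psi_n'(0)$, the last term may be replaced by
$\eta L_n(a)$.
\end{lemma}

\begin{theorem}\label{thm:eproc}
For every design $x$, sequence $b$, prior $W$ on $[0,\infty)$ and stopping
time~$\tau$,
\begin{equation}\label{eq:eproc}
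  \ex_b\bigl[M_\tau\one\{\tau\in\cN_b\}\bigr]\le\tfrac32 .
\end{equation}
Hence $(\frac23M_n)$ is an e-process for $\cH_{\rm drift}$. For $W$ the point
mass at $\delta^+>0$, let $C(\delta^+)$ be the supremum of the left side
of~\eqref{eq:eproc} over all $b$, all $\tau$ and all designs with $|x_i|\le1$.
Then
\[
  \tfrac54~\le~C(\delta^+)~\le~\tfrac54+\delta^+\sqrt{\pi/2}.
\]
\end{theorem}

\begin{example}[t-test, Continued]
Consider any procedure that rejects when $T_n$ exceeds a prespecified
nonnegative critical value, and that has level $\alpha$ for i.i.d.\ centred
normal data. This includes the anytime-valid t-test with any one-sided prior,
and one-sided group sequential t-tests that stop early only to reject
\citep[cf.][]{JT}. By Theorem~\ref{thm:main}, whatever the means
$\mu_1,\mu_2,\ldots$ are, the probability that the procedure ever rejects at a
time when $\mu_1+\dots+\mu_n\le0$ is at most $\alpha$. The drift need not be
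small, slow or bounded. A correction is needed only if the stopped value
$M_\tau$ is reported as an e-value, and then the factor $2/3$ is enough.
\end{example}

Misspecified regression and nonzero thresholds $\delta_0$ are treated in
\ref{app:examples}. We turn to the proofs. Reduction to pairwise transfers is a
standard device from majorisation theory \citep{MOA}, and pairing points by a
reflection is the idea of two-point symmetrisation \citep{BT}. A single
reflection handles $G$ alone or $F$ alone, but the two reflections differ. The
work lies in handling the intersection.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
(a) The map $y\mapsto b-y$ exchanges the two densities. The $N(0,1)$ density is
the larger one on $\{y\ge b/2\}$. There $b-y\le-|y|$, so $y\in G$ implies
$b-y\in G$. The claim follows.

(b) \emph{Reduction to a circle.} Assume $b\ne b'$, and rescale $x$ to
$(\cos\gamma,\sin\gamma)$ with $0<\gamma<\pi/2$. Then $b-b'$ is a positive
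multiple of $(-\sin\gamma,\cos\gamma)$, and the midpoint $m=(b+b')/2$ has
$m_1\le0\le m_2$. Fix $r>0$ and parametrise the two halves of the circle of
radius $r$ about $m$ by
\[
  y^\pm(\theta)=m\pm r(\cos\theta,\sin\theta),\qquad-\pi/2<\theta<\pi/2 .
\]
Up to a positive factor not depending on $\theta$ or the sign, the $N(b,I_2)$
density minus the $N(b',I_2)$ density at $y^\pm(\theta)$ equals $\pm w(\theta)$,
where
\[
  w(\theta)=\sinh\bigl(\kappa\sin(\theta-\gamma)\bigr),\qquad
  \kappa=r\|b-b'\|/2 .
\]
Let $f_\pm(\theta)=\one\{y^\pm(\theta)\in F\}$ and
$g_\pm(\theta)=\one\{y_1^\pm(\theta)\in G\}$. By polar integration it suffices
to prove
\begin{equation}\label{eq:circle}
  \int_{-\pi/2}^{\pi/2}(f_+g_+-f_-g_-)\,w\,d\theta\ge0 .
\end{equation}

\emph{Consequences of the assumptions.} The functions $g_\pm$ are even. If
$|\theta'|\le|\theta|$, then
$y_1^-(\theta')\le-|m_1|-r\cos\theta\le-|y_1^\pm(\theta)|$, and so
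$g_-(\theta')\ge g_\pm(\theta)$. Hence there is an $\omega\in[0,\pi/2]$ such that
$g_-=1$ for $|\theta|<\omega$, while $g_+=g_-=0$ for $|\theta|>\omega$.

Next, let $y,y'$ lie on the circle, with $\ip{x}{y'}\le\ip{x}{y}$ and
$y_2'\ge y_2$. Then $y_1'\le y_1$, so $\|y'\|^2-\|y\|^2=2\ip{m}{y'-y}\ge0$. Thus
$y\in F$ implies $y'\in F$. As
$\ip{x}{y^\pm(\theta)}=\ip{x}{m}\pm r\cos(\theta-\gamma)$, we obtain
\begin{align}
  f_+(\theta)\le f_-(\theta')
   &\quad\text{if }2\gamma-\pi\le\theta+\theta'\le0,\label{eq:across}\\
  f_+(\theta)\le f_+(\theta')\ \text{ and }\ f_-(\theta')\le f_-(\theta)
   &\quad\text{if }|\theta-\gamma|\le\theta'-\gamma.\label{eq:within}
\end{align}
Indeed, in~\eqref{eq:across} we have $-\sin\theta'\ge\sin\theta$ and
\[
  \cos(\theta-\gamma)+\cos(\theta'-\gamma)
  =2\cos\bigl(\tfrac{\theta+\theta'}2-\gamma\bigr)
    \cos\bigl(\tfrac{\theta-\theta'}2\bigr)\ge0 .
\]
In~\eqref{eq:within} we have $\sin\theta'\ge\sin\theta$ and
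$\cos(\theta'-\gamma)\le\cos(\theta-\gamma)$.

\emph{Removing the weight.} Write
$w=\int_0^{\sinh\kappa}(\one\{w>\lambda\}-\one\{w<-\lambda\})\,d\lambda$. For
$\lambda=\sinh(\kappa\sin\beta)$ with $0<\beta<\pi/2$, the two level sets meet
$(-\omega,\omega)$ in the possibly empty intervals
\[
  I^+=(\gamma+\beta,\omega),\qquad
  I^-=(\gamma+\beta-\pi,\gamma-\beta)\cap(-\omega,\omega).
\]
So~\eqref{eq:circle} follows if, for each such $\beta$,
\begin{equation}\label{eq:level}
  \int_{I^-}f_+g_+-\int_{I^+}f_+g_+~\le~\int_{I^-}f_--\int_{I^+}f_- .
\end{equation}

\emph{Case $\omega\le\gamma+\beta$.} Here $I^+$ is empty. The interval $I^-$ is
the intersection of two intervals with midpoints $\gamma-\pi/2$ and $0$. If it
is nonempty, its midpoint $c$ therefore lies in $[\gamma-\pi/2,0]$. The
reflection $\theta\mapsto2c-\theta$ preserves $I^-$, and~\eqref{eq:across} gives
$f_+(\theta)\le f_-(2c-\theta)$. This proves~\eqref{eq:level}.

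\emph{Case $\omega>\gamma+\beta$.} Here $I^-=(-\omega,\gamma-\beta)$. The
reflection $\theta\mapsto2\gamma-\theta$ maps $I^+$ onto
$(2\gamma-\omega,\gamma-\beta)\subseteq I^-$, and by~\eqref{eq:within} it does
not decrease $f_-$. So the right side of~\eqref{eq:level} is at least
\begin{equation}\label{eq:right}
  \int_{-\omega}^{2\gamma-\omega}f_- .
\end{equation}
By~\eqref{eq:within}, $f_+$ is increasing on $I^+$. Hence there is a
$\theta_0\in[\gamma+\beta,\omega]$ with $f_+=0$ on $(\gamma+\beta,\theta_0)$ and
$f_+=1$ on $(\theta_0,\omega)$. By~\eqref{eq:within} again, $f_+=0$ on the mirror
image $(2\gamma-\theta_0,\gamma-\beta)$. Since $g_+$ is even,
\[
  \int_{-\omega}^{-\theta_0}f_+g_+\le\int_{\theta_0}^{\omega}g_+
  =\int_{I^+}f_+g_+ .
\]
So the left side of~\eqref{eq:level} is at most
\begin{equation}\label{eq:left}
  \int_{-\theta_0}^{2\gamma-\theta_0}f_+ .
\end{equation}
The reflection $\theta\mapsto(2\gamma-\omega-\theta_0)-\theta$ maps the interval
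in~\eqref{eq:left} onto that in~\eqref{eq:right}. As
$\gamma\le\theta_0\le\omega\le\pi/2$, we have
$2\gamma-\omega-\theta_0\in[2\gamma-\pi,0]$. Thus~\eqref{eq:across} shows
that~\eqref{eq:left} is at most~\eqref{eq:right}, which proves~\eqref{eq:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By monotone convergence we may replace $\cN_b$ on both sides of~\eqref{eq:main}
by a finite nonempty subset $\cN$ on which the $c_n$ are finite. Keep $\cN$
fixed, and define
\[
  A=\{y\in\reals^{\max\cN}:\ip{x}{y}_n\le c_n\|y\|_n\text{ for all }n\in\cN\}.
\]
We show that $P_b(A)\ge P_0(A)$ for every $b\in\reals^{\max\cN}$ satisfying
\begin{equation}\label{eq:constraint}
  \ip{x}{b}_n\le0\qquad\text{for all }n\in\cN .
\end{equation}
Negating $x_i$, $b_i$ and $Y_i$ together changes nothing. So assume that all
$x_i\ge0$, and that $b_i\le0$ whenever $x_i=0$. Because $c_n\ge0$, each
condition defining $A$ is preserved when $\ip{x}{y}_n$ decreases and $\|y\|_n$
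increases.

Suppose that $b$ has a positive coordinate, and let $j$ be the first one. Then
$x_j>0$. Let $n$ be the first element of $\cN$ with $n\ge j$.
By~\eqref{eq:constraint} there is an $i\le n$ with $x_ib_i<0$. Put
$t=\min\{-x_ib_i,x_jb_j\}$, and let $b'$ agree with $b$ except that
\[
  b_i'=b_i+t/x_i,\qquad b_j'=b_j-t/x_j .
\]
Every $l\in\cN$ has $l<j$ or $l\ge n$. In the first case $b_1',\ldots,b_l'\le0$,
and in the second $\ip{x}{b'}_l=\ip{x}{b}_l$. So $b'$
satisfies~\eqref{eq:constraint}.

Now fix all coordinates other than $(y_i,y_j)$. The conditions with $l<j$ do not
involve $y_j$, and confine $y_i$ to a set $G$ as in Lemma~\ref{lem:transfer}.
The conditions with $l\ge n$ involve both coordinates, and confine $(y_i,y_j)$
to a set $F$ as in part (b), for the vector $(x_i,x_j)$. Applying part (b) and
integrating over the other coordinates gives $P_b(A)\ge P_{b'}(A)$.

The vector $b'$ has fewer nonzero coordinates than $b$, so after finitely many
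steps no positive coordinate is left. Part (a), applied conditionally in the
same way, then lets us raise the negative coordinates to zero one at a time.
This proves~\eqref{eq:main}.

Finally, by~\eqref{eq:L} and~\eqref{eq:psi}, $M_n$ is an increasing
left-continuous function of $S_n$ that is at most $1$ at $S_n=0$. For
$\lambda>1$ the event $\{M_n>\lambda\}$ thus has the form $\{S_n>c_n\}$ with
$c_n\ge0$. By~\eqref{eq:main} and Ville's inequality under $P_0$, we get
$P_b(\exists n\in\cN_b:M_n>\lambda)\le1/\lambda$. Let $\lambda\uparrow1/\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
We drop the subscript $n$, and put $s=\ip{a}{Y}/\|Y\|$ and
$t=\ip{b}{Y}/\|Y\|$. By~\eqref{eq:L},
\begin{equation}\label{eq:mixed}
  \ln\frac{L(a+b)}{L(a)L(b)}
  =-\ip{a}{b}+\int_0^s\!\!\int_0^t\psi''(v+w)\,dw\,dv .
\end{equation}
If $st\ge0$, both terms on the right are nonnegative, so $L(a)L(b)\le L(a+b)$.

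If $s<0$, then $L(a)\le e^{-\|a\|^2/2}$. Convexity of $\psi$ and the
parallelogram law give $L(b+a)L(b-a)\ge e^{-\|a\|^2}L(b)^2$. Therefore
\[
  L(a)L(b)\le\sqrt{L(b+a)L(b-a)}\le L(a+b)+\tfrac14L(b-a).
\]
The remaining case is $t<0<s$. Exchanging $a$ and $b$ in the last argument gives
$L(a)L(b)\le L(a+b)+\frac14L(a-b)$, which completes the proof
of~\eqref{eq:product}.

For the second claim only this last case needs another look. From
$\|b\|\ge|t|$ and $\psi''\le1$ we get
$\ln L(b)\le-t^2/2+\psi(t)\le\psi'(0)t$. Since $s\le\|a\|\le\eta\psi'(0)$, the
right side of~\eqref{eq:mixed} is at least
$st\ge\eta\psi'(0)t\ge\eta\ln L(b)$. Rearranging and using the weighted AM--GM
inequality,
\[
  L(a)L(b)\le L(a+b)^{\frac1{1+\eta}}L(a)^{\frac\eta{1+\eta}}
  \le L(a+b)+\eta L(a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eproc}]
For $n\in\cN_b$, apply~\eqref{eq:product} with $a=\delta x$, divide by $L_n(b)$
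and integrate over $\delta$:
\[
  M_n\le\int\frac{L_n(b+\delta x)+\frac14L_n(b-\delta x)
   +\frac14L_n(\delta x-b)}{L_n(b)}\,dW(\delta).
\]
For any fixed sequence $v$, the ratio $L_n(v)/L_n(b)$ is the likelihood ratio of
$P_v$ to $P_b$ on $\cF_n$. So the right side, considered at all times $n$, is a
nonnegative $P_b$-martingale with mean $3/2$. Optional stopping
gives~\eqref{eq:eproc}.

If $|x_i|\le1$, then $\|\delta^+x\|_n\le\delta^+\sqrt n\le\eta\psi_n'(0)$ for
all $n$, with $\eta=\delta^+\sqrt{\pi/2}$. The second claim of
Lemma~\ref{lem:product} then gives a dominating martingale with mean
$5/4+\eta$. The lower bound on $C(\delta^+)$ is proved in \ref{app:lower}.
\end{proof}

\section{Further Discussion and Future Work}
\paragraph{Growth-Rate Optimality}
Let $\tau$ be a bounded stopping time, and let $E$ be any $\cF_\tau$-measurable
e-variable for $\cH_{\rm drift}$. Then $E$ is an e-variable for $P_0$, against
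which the likelihood ratio $M_\tau$ is log-optimal \citep{GHK}. Under the
alternative $\int P_{\delta x}\,dW(\delta)$ we thus have
$\ex[\ln E]\le\ex[\ln(\frac23M_\tau)]+\ln\frac32$. Enlarging the null from a
half-line to the infinite-dimensional $\cH_{\rm drift}$ therefore costs at most
$\ln\frac32<0.41$ in e-power, whatever the sample size, prior and design.

\paragraph{Drift that Reacts to the Data}
Theorem~\ref{thm:main} extends by conditioning to a random drift that is
independent of the noise. If instead each $b_i$ may be a function of $Y^{i-1}$,
the probability of false rejection is still at most $2p$, where
$p=P_0(\exists n:S_n>c_n)$. To see this, let $\tau$ be the time of the first
false rejection, and note that $\varepsilon=Y-b$ is i.i.d.\ standard normal. On
the event $\{\tau<\infty,\|\varepsilon\|_\tau\le\|Y\|_\tau\}$ we have
$\ip{x}{\varepsilon}_\tau\ge\ip{x}{Y}_\tau>c_\tau\|\varepsilon\|_\tau$, so this
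event has probability at most $p$. On $\{\tau=n,\|\varepsilon\|_n>\|Y\|_n\}$,
the density $(2\pi)^{-n/2}e^{-\|\varepsilon\|_n^2/2}$ of $Y^n$ is smaller than
its density under $P_0$. Summing over $n$ bounds the probability of these events
by $p$ as well.

\paragraph{Future Work}
We do not know whether this factor $2$ is needed, nor whether $3/2$ can be
replaced by $5/4$ in~\eqref{eq:eproc} for all effect sizes. Our results also
compare the running mean with a threshold fixed in advance. They do not show
that the confidence sequence obtained by inverting the t-test covers the moving
running mean at all times, and it would be interesting to determine that
coverage probability.

\begin{thebibliography}{99}
\bibitem[Baernstein and Taylor(1976)]{BT}
A.~Baernstein and B.~A. Taylor. Spherical rearrangements, subharmonic functions,
and $*$-functions in $n$-space. \emph{Duke Math. J.}, 43, 1976.

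\bibitem[Brown et~al.(1975)]{BDE}
R.~L. Brown, J.~Durbin and J.~M. Evans. Techniques for testing the constancy of
regression relationships over time. \emph{J. R. Stat. Soc. B}, 37, 1975.

\bibitem[Choe and Ramdas(2024)]{CR}
Y.~J. Choe and A.~Ramdas. Comparing sequential forecasters.
\emph{Operations Research}, 72, 2024.

\bibitem[Gr\"unwald et~al.(2024)]{GHK}
P.~Gr\"unwald, R.~de~Heide and W.~M. Koolen. Safe testing.
\emph{J. R. Stat. Soc. B}, 86, 2024.

\bibitem[Gr\"unwald and Koolen(2025)]{GK}
P.~Gr\"unwald and W.~M. Koolen. Supermartingales for one-sided tests: sufficient
monotone likelihood ratios are sufficient. arXiv:2502.04208, 2025.

\bibitem[Howard et~al.(2021)]{HRMS}
S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform,
nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49, 2021.

\bibitem[Jennison and Turnbull(1991)]{JT}
C.~Jennison and B.~W. Turnbull. Exact calculations for sequential $t$, $\chi^2$
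and $F$ tests. \emph{Biometrika}, 78, 1991.

\bibitem[Koning and van Meer(2025)]{KvM}
N.~W. Koning and S.~van Meer. Anytime validity is free: inducing sequential
tests. arXiv:2501.03982, 2025.

\bibitem[Lindon et~al.(2022)]{LHTB}
M.~Lindon, D.~W. Ham, M.~Tingley and I.~Bojinov. Anytime-valid linear models and
regression adjusted causal inference in randomized experiments.
arXiv:2210.08589, 2022.

\bibitem[Marshall et~al.(2011)]{MOA}
A.~W. Marshall, I.~Olkin and B.~C. Arnold. \emph{Inequalities: Theory of
Majorization and Its Applications}. Springer, second edition, 2011.

\bibitem[P\'erez-Ortiz et~al.(2024)]{PLHG}
M.~F. P\'erez-Ortiz, T.~Lardy, R.~de~Heide and P.~Gr\"unwald. E-statistics,
group invariance and anytime-valid testing. \emph{Ann. Statist.}, 52, 2024.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions.
\emph{Acta Sci. Math. (Szeged)}, 34, 1973.

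\bibitem[Robbins(1948)]{Robbins}
H.~Robbins. The distribution of Student's $t$ when the population means are
unequal. \emph{Ann. Math. Statist.}, 19, 1948.

\bibitem[Wang and Ramdas(2023)]{WR}
H.~Wang and A.~Ramdas. Anytime-valid t-tests and confidence sequences for
Gaussian means with unknown variance. arXiv:2310.03722, 2023.

\bibitem[Waudby-Smith et~al.(2024)]{WASKR}
I.~Waudby-Smith, D.~Arbour, R.~Sinha, E.~H. Kennedy and A.~Ramdas. Time-uniform
central limit theory and asymptotic confidence sequences.
\emph{Ann. Statist.}, 52, 2024.
\end{thebibliography}

\appendix

\section{Proofs of the Preliminaries}\label{app:proofs}
\begin{proof}[Proof of \eqref{eq:L} and \eqref{eq:psi}]
Under $P_0$, the length $\|Y\|_n$ is distributed as $R_n$ and is independent of
$\cF_n$. Taking the conditional expectation of
$\exp(\ip{v}{Y}_n-\|v\|_n^2/2)$ given $\cF_n$ yields~\eqref{eq:L}.

As the cumulant generating function of a positive random variable, $\psi_n$
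satisfies $\psi_n(0)=0$, $\psi_n'>0$ and $\psi_n''\ge0$. Up to a constant factor,
\[
  e^{\psi_n(s)-s^2/2}=\int r^{n-1}\one\{r>0\}\,e^{-(s-r)^2/2}\,dr .
\]
This is the convolution of a Gaussian kernel with an increasing log-concave
function. It is therefore increasing, and it is log-concave because convolution
preserves log-concavity \citep{Prekopa}. Hence $\psi_n'(s)\ge s$ and
$\psi_n''\le1$. Lastly,
$\psi_n'(0)=\ex_0\|Y\|_n\ge n^{-1/2}\sum_{i\le n}\ex_0|Y_i|=\sqrt{2n/\pi}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
If $x^n=0$ then $M_n=1$. Otherwise put $Z=\ip{x}{Y}_n/\|x\|_n$ and
$Q=\|Y\|_n^2-Z^2$. These are independent, $Z$ is normal with variance one and
nonpositive mean, and $Q$ is noncentral $\chi^2_{n-1}$. By~\eqref{eq:L},
$M_n=g(Z/\sqrt{Z^2+Q})$ for an increasing convex function $g$. This is
increasing in $Z$, so raising the mean of $Z$ to zero increases the expectation.
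Now $Z$ is symmetric, and we may replace $g(z)$ by $(g(z)+g(-z))/2$, which
increases in $|z|$. Replacing $Q$ by a central $\chi^2_{n-1}$ variable, which is
stochastically smaller, increases the expectation once more, to $\ex_0[M_n]=1$.
\end{proof}

\section{Further Examples}\label{app:examples}
\subsection{Misspecified Linear Regression}
Let $Y_i=m_i+\sigma\varepsilon_i$, with arbitrary means $m_i$ and i.i.d.\
standard normal errors. Let $X_i\in\reals$ and $Z_i\in\reals^d$ be covariates,
which are either fixed, or independent of the errors and conditioned upon. The
analyst tests $\delta$ in the working model
$m_i=\delta\sigma X_i+\beta^\top Z_i$, as in \citet[Appendix~B]{GK}. We do not
assume that this model is correct.

Let $V_n\subseteq\reals^n$ be the orthogonal complement of the column space of
the matrix with rows $Z_1,\ldots,Z_n$, and let $k(n)=\dim V_n$. Appending a zero
embeds $V_n$ in $V_{n+1}$. So there is an orthonormal sequence $e_1,e_2,\ldots$
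whose first $k(n)$ members span $V_n$ for every $n$. This is the construction of
recursive residuals \citep{BDE}. Put
\[
  \tilde Y_k=\ip{e_k}{Y},\qquad x_k=\ip{e_k}{X},\qquad b_k=\ip{e_k}{m}/\sigma .
\]
The $\tilde Y_k$ are independent $N(\sigma b_k,\sigma^2)$, and the maximal
invariant at time $n$ is the direction of $\tilde Y^{k(n)}$. The regression
t-statistic and likelihood ratio at time $n$ are our $T_{k(n)}$ and $M_{k(n)}$,
computed from $\tilde Y$. Moreover, $x^{k(n)}$ and $\sigma b^{k(n)}$ are the
coordinates of the projections of $X^n$ and $m^n$ on $V_n$. Hence
$\sigma\bar\delta_{k(n)}$ is the coefficient of $X$ in the least squares fit of
the true means $m_1,\ldots,m_n$ on $(X,Z)$.

Theorems~\ref{thm:main} and~\ref{thm:eproc} now apply. In particular, however
wrong the working model is, the probability of ever rejecting while this best
linear coefficient is nonpositive is at most $\alpha$. If $X_i$ indicates
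treatment and $Z_i=1$, we obtain the two-sample t-test. The coefficient is then
the average mean of the treated units so far minus that of the controls.

\subsection{Nonzero Thresholds}
\citet{GK} also test an arbitrary $\delta_0$ against $\delta^+>\delta_0$, using
\[
  \Lambda_n:=L_n(\delta^+x)/L_n(\delta_0x).
\]
The null times are now $\cN:=\{n:\ip{x}{b-\delta_0x}_n\le0\}$. For a constant
effect, every pair $\delta_0<\delta^+$ gives a valid test. Under drift there is
a sharp division.

\begin{theorem}\label{thm:threshold}
If $\delta_0+\delta^+\ge0$, then for all $x$, $b$ and stopping times $\tau$,
\[
  P_b(\exists n\in\cN:\Lambda_n\ge1/\alpha)\le2\alpha
  \qquad\text{and}\qquad
  \ex_b\bigl[\Lambda_\tau\one\{\tau\in\cN\}\bigr]\le3 .
\]
If $\delta_0+\delta^+<0$ and $x_i=1$, then for every $\alpha$ the supremum of
the first probability over $b$ is $1$.
\end{theorem}

\begin{proof}
Let $\delta_0+\delta^+\ge0$. Put $q=\delta_0x$, $a=(\delta^+-\delta_0)x$ and
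$d=b-q$. Both bounds follow, by Ville's inequality and optional stopping, once
we show that for $n\in\cN$,
\begin{equation}\label{eq:max}
  \Lambda_n\le\max\left\{1,\ \frac{L_n(q+a)}{L_n(b)},\
   \frac{L_n(b+a)}{L_n(b)}\right\}.
\end{equation}
Drop the subscript $n$, and let $z,s,t$ be the inner products of $u=Y/\|Y\|$
with $q,a,d$. We may assume that $\Lambda>1$ and $L(b)>L(q)$, since otherwise
one of the first two terms suffices. As $\|q+a\|\ge\|q\|$, the assumption
$\Lambda>1$ forces $s>0$. It remains to show that
\[
  \ln\frac{L(q+a+d)L(q)}{L(q+a)L(q+d)}
  =-\ip{a}{d}+\int_0^s\!\!\int_0^t\psi''(z+v+w)\,dw\,dv
\]
is nonnegative. Since $\ip{a}{d}\le0$, this is clear if $t\ge0$.

Let $t<0$. The function $\ln L$ is concave, as its Hessian is
$-I+\psi''uu^\top$. Hence
\[
  0<\ln L(b)-\ln L(q)\le-\ip{q}{d}+\psi'(z)t .
\]
Thus $-\delta_0\ip{x}{d}>\psi'(z)|t|>0$, which forces $\delta_0>0$. Using
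$\psi'(z)\ge z$ and multiplying by $(\delta^+-\delta_0)/\delta_0$, we get
$-\ip{a}{d}\ge s|t|$. The double integral is at least $-s|t|$,
so~\eqref{eq:max} holds.

Now let $\delta_0+\delta^+<0$, so that $\delta_0^2>(\delta^+)^2$. Take
$b_1=\delta_0-K$, $b_2=\delta_0+K$ and all other $b_i=\delta_0$. Every time is
then a null time. For fixed $n\ge2$ and $K\to\infty$ we have $S_n\to0$, and so
$\Lambda_n\to\exp\bigl(n(\delta_0^2-(\delta^+)^2)/2\bigr)$ in probability. This
limit exceeds $1/\alpha$ when $n$ is large.
\end{proof}

\section{No Constant Below 5/4}\label{app:lower}
Here we show that $C(\delta^+)\ge5/4$ for every $\delta^+>0$, using only means
$b_i\le0$. The idea is that an outlier inflates the variance estimate and so
hides an unfavourable numerator, while a long run of ordinary observations
brings the numerator back into view.

Fix $h\in(0,\delta^+]$ and integers $k,m\ge1$, and write $a=\delta^+x$. The data
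come in $k$ rounds. Round $j$ consists of, in this order,
\begin{itemize}
\item $m^{2j}$ observations with $a_i=b_i=0$;
\item one \emph{probe}, with $a_i=h$ and $b_i=0$;
\item one \emph{outlier}, with $a_i=0$ and $b_i=-m^{j+1/2}$.
\end{itemize}
Let $B_j$ be $h$ times the sum of the first $j$ probes. Let $\hat B_j$ be the
value of $\sqrt n\,\ip{a}{Y}_n/\|Y\|_n$ at the time $n$ of the $j$th probe; it
is $\cF_n$-measurable. Let $\tau$ stop at the outlier of the first round with
$\hat B_j\le-\ln2$, and at the $k$th probe if there is no such round.

Let $m\to\infty$. In probability, $\|Y\|_n^2/n$ tends to $1$ at each probe and
to $\infty$ at each outlier. In particular $\hat B_j-B_j\to0$. Since
$n-\psi_n'(0)^2=\psi_n''(0)\in[0,1]$, we have $\psi_n'(0)/\sqrt n\to1$. Together
with $0\le\psi_n''\le1$, this gives $\psi_n(z/\sqrt n)\to z$ locally uniformly.
So $\ln M_n$ equals $B_j-jh^2/2+o_P(1)$ at the $j$th probe and $-jh^2/2+o_P(1)$
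at the $j$th outlier. With $J$ the first $j$ such that $B_j\le-\ln2$, Fatou's
lemma yields
\[
  C(\delta^+)\ge\ex\bigl[e^{-Jh^2/2}\one\{J\le k\}
   +e^{B_k-kh^2/2}\one\{J>k\}\bigr].
\]

Now realise $B_j=B(jh^2)$ for a standard Brownian motion $B$, and let $H$ be its
hitting time of $-\ln2$. Fix $T>0$, take $k=\lfloor T/h^2\rfloor$ and let
$h\to0$. Then $Jh^2\to H$ almost surely, and Fatou's lemma gives
\begin{align*}
  C(\delta^+)&\ge\ex\bigl[e^{-H/2}\one\{H\le T\}\bigr]
   +\ex\bigl[e^{B(T)-T/2}\one\{H>T\}\bigr]\\
  &=1+\tfrac12\ex\bigl[e^{-H/2}\one\{H\le T\}\bigr].
\end{align*}
The equality is optional stopping for $e^{B(t)-t/2}$ at $\min\{H,T\}$. Finally
$\ex[e^{-H/2}]=e^{-\ln2}=\frac12$, so letting $T\to\infty$ gives
$C(\delta^+)\ge5/4$.

\end{document}
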